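# Sparse Reinforcement Learning without Double Robustness: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Iyengar and Zeevi (2024) state that their algorithm RDRLVI has regret $\tilde O(\sigma_U^{-1}sH\sqrt N)$ in sparse linear Markov decision processes. Here $s$ is the sparsity, $H$ the episode length, $N$ the number of episodes, and $\sigma_U$ a restricted eigenvalue of the uniform policy. This theorem is false, so it cannot be proved at the stated strength. RDRLVI has linear regret on an instance with two actions and $H=2$, and no other algorithm satisfies the bound either. We prove two corrected versions. If every policy has restricted eigenvalue at least $\kappa$, a greedy algorithm has regret $\tilde O(\kappa^{-1}sH\sqrt N)$. If only the uniform policy does, regret $\tilde O(H(sN/\kappa)^{2/3})$ is attainable, and we give a matching lower bound. Both upper bounds follow from one elementary argument, in which rounding the Lasso to a grid replaces sequential chaining by a finite union bound.

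## 1 INTRODUCTION

Reinforcement learning in large state spaces relies on function approximation. In a sparse linear Markov decision process (SMDP), the learner has $d$ candidate features, of which only $s$ affect the transitions. The aim is regret that is logarithmic in $d$.

Hao et al. (2021) obtained such a bound, of order $N^{2/3}$, given a policy that collects well-conditioned data. Kim, Iyengar and Zeevi (2024), henceforth KIZ, state a bound of order $\sqrt N$ whenever the uniform policy is such a policy. Their argument has two parts. A doubly robust (DR) step is meant to make nearly greedy data as informative as uniform data. A concentration argument then lets every Bellman backup use every observed transition. The first part fails. The goal of the second can be reached much more simply.

This paper contains three results.

**(a)** The main theorem of KIZ is false. RDRLVI can have regret at least $N/2-\sqrt N$ with $s=H=|\mathcal A|=2$ (Theorem 3.1).

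**(b)** Changing the algorithm cannot repair it. Under the same hypothesis, regret of order $H(sN/\kappa)^{2/3}$ is unavoidable (Theorem 3.2).

**(c)** A rounded Lasso attains the estimation rate that KIZ sought, in terms of the restricted eigenvalue of the policies actually played (Theorem 5.2). This gives $\sqrt N$ regret under a stronger hypothesis, and the optimal $N^{2/3}$ regret under the original one (Theorem 5.5). The proof uses only scalar martingale inequalities.

## 2 RELATED WORK

For sparse linear bandits, Hao et al. (2020) showed that a well-conditioned exploration distribution does not prevent $\Omega(N^{2/3})$ regret, and Jang et al. (2022) sharpened that bound. Our lower bound adapts their contrast between informative and cheap actions. It also uses an informative state, as in Hao et al. (2021), and the block construction of Lattimore and Szepesvári (2020, Section 24.3).

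For SMDPs, Hao et al. (2021) split the data into $H$ folds and obtained regret $\tilde O(H^{4/3}(sN/\kappa)^{2/3})$. The plan for avoiding the split is due to KIZ: separate the noise at the optimal value function from a remainder, and bound the former by its total variance. A similar decomposition appears in Azar et al. (2017). KIZ treat the remainder with sequential Rademacher complexity (Rakhlin et al., 2015), and this is the step that rounding removes.

The other tools are known. The Lasso calculation follows Bickel et al. (2009), and rounding is a variant of thresholding the Lasso (Zhou, 2010). Union bounds over discretized value functions are standard for linear MDPs (Jin et al., 2020). Bounding total variance by telescoping squares comes from the horizon-free and shortest-path literature (Chen et al., 2021; Zhang et al., 2024). Assuming that all policies excite the features has precedent in Abbasi-Yadkori et al. (2019).

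## 3 SPARSE LINEAR MARKOV DECISION PROCESS

This section fixes the model, recalls the claimed theorem, and gives the two negative results. Statement numbers for KIZ refer to arXiv:2310.15286. All proofs are in the appendices.

### 3.1 Problem Formulation

An episodic MDP has states $\mathcal X$, a finite action set $\mathcal A$, a known reward $r:\mathcal X\times\mathcal A\to[0,1]$, and an unknown time-homogeneous kernel $P$. Each episode starts from a fixed distribution and consists of $H$ observed transitions. Write $Pf(x,a)=\mathbb E[f(x')\mid x,a]$.

**Definition 3.1 (SMDP).** The MDP is $s$-sparse for a known map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ if $P(x'\mid x,a)=\phi(x,a)^\top\psi(x')$, where the coordinates of $\psi$ vanish outside an unknown set $I$ of size $s$.

Thus $Pf=\phi^\top\int f\psi$ for bounded $f$, and the vector $\int f\psi$ is supported on $I$.

Let $V_h^\pi$ be the expected reward of policy $\pi$ over periods $h,\dots,H$. The optimal values satisfy $V_h^\star=\max_a(r+PV_{h+1}^\star)$ and $V^\star_{H+1}=0$. An algorithm chooses $\pi_n$ from the first $n-1$ episodes, and its regret is
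$$R(N)=\sum_{n=1}^N\big(V_1^\star-V_1^{\pi_n}\big)(x_1^{(n)}).$$

**Definition 3.2 (Restricted eigenvalue).** For $M\succeq0$, let
$$\operatorname{re}(M)=\min\Big\{\frac{\beta^\top M\beta}{\|\beta_J\|_2^2}:\ |J|\le s,\ \beta\ne0,\ \|\beta_{J^c}\|_1\le3\|\beta_J\|_1\Big\}.$$

This function is concave, being a minimum of linear functions, and it is at least $\lambda_{\min}(M)$. Put
$$\Sigma(\pi)=\mathbb E^\pi\Big[\frac1H\sum_{h=1}^H\phi(x_h,a_h)\phi(x_h,a_h)^\top\Big],$$
and write $\Sigma^U$ for this matrix under the uniform policy.

KIZ define $\sigma_U^2=\operatorname{re}(\Sigma^U)$, but their proofs use $\sigma_U=\operatorname{re}(\Sigma^U)$. Our negative results hold under both readings. When comparing upper bounds we use the second.

After $n$ episodes, list the transitions in time order as $(x_t,a_t,x_t')$, $t\le nH$, and put $\phi_t=\phi(x_t,a_t)$. With $\Pi$ the projection onto $[0,H]$, define
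$$Q_w=r+\phi^\top w,\qquad V_w(x)=\Pi\big(\max_aQ_w(x,a)\big).$$

### 3.2 A Counterexample

RDRLVI maintains vectors $\hat w_h$, initially zero, with $\hat w_{H+1}=0$ throughout. In period $h$ of episode $n$ it draws two independent actions:

- The action $a$ is greedy for $\Pi Q_{\hat w_{h+1}}$, except with probability $\epsilon_n=1-(1-n^{-1/2})^{1/H}$, when it is uniform on the other actions.
- The pseudo-action $\tilde a$ is uniform on $\mathcal A$.

The pair is redrawn until $a=\tilde a$ or a preset number of trials is used up. The last $a$ is played.

After episode $n$, the algorithm works backward in $h$. With $y_t=V_{\hat w_{h+1}}(x_t')$ and $\ell_n=\log(2dHn^2/\delta)$, it computes
$$w^{\rm Im}\in\arg\min_w\ \sum_t(y_t-\phi_t^\top w)^2+8H\sqrt{n\ell_n}\,\|w\|_1,\tag{1}$$
$$\hat w_h\in\arg\min_w\sum_{t:\,a_t=\tilde a_t}\sum_a\big(\tilde y_t(a)-\phi(x_t,a)^\top w\big)^2+9|\mathcal A|H\sqrt{n\ell_n}\,\|w\|_1.\tag{2}$$
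The DR pseudo-rewards in (2) are
$$\tilde y_t(a)=\phi(x_t,a)^\top w^{\rm Im}+|\mathcal A|\,\mathbb I(\tilde a_t=a)\,(y_t-\phi_t^\top w^{\rm Im}).$$
If the match failed in period $h$ of the current episode, $\hat w_h$ keeps its old value.

The main theorem of KIZ (their Theorem 5.5) asserts that, with probability at least $1-12\delta$,
$$R(N)\le\frac{16sH}{\sigma_U}\sqrt{N\log(dHN^2)}+2H\sqrt N+\frac{2CH^3s^4}{\sigma_U^4}\log^5\frac{dHN^2}{\delta}\,\log^2(2d).\tag{3}$$
Here $C$ is an absolute constant, and $N$ must exceed a threshold polynomial in $s$, $H$, $1/\sigma_U$ and $\log(d/\delta)$.

**Theorem 3.1 (Linear regret of RDRLVI).** *For every $d\ge2$ there is an SMDP with $s=H=|\mathcal A|=2$ and $\operatorname{re}(\Sigma^U)=1/4$ with the following property. For every $\delta\in(0,1)$, with probability at least $1-10^{-13}$, RDRLVI has*
$$R(N)\ge N/2-\sqrt N\quad\text{for all }N.$$

Taking $\delta=1/24$ and $N$ large contradicts (3). The same instance refutes the estimation bound of KIZ (their Theorem 5.2).

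The error is in their Appendix C.3, which treats the pseudo-actions as uniform and also as equal to the played actions. A single draw of $\tilde a$ is uniform, but the accepted draw is not. If $a$ has law $p$, then
$$\mathbb P(\tilde a=j\mid\tilde a=a)=\frac{p(j)/|\mathcal A|}{1/|\mathcal A|}=p(j).$$
Resampling therefore leaves the law of the data unchanged.

### 3.3 A Regret Lower Bound

**Theorem 3.2 (Lower bound for all algorithms).** *Let $s\ge4$, $H\ge2$, $N\ge1$ and $\frac1{64H}\le\kappa\le\frac1{64}$. There is a finite family of $s$-sparse MDPs with common features and rewards, $d=3+32(s-3)^2N$, and $\lambda_{\min}(\Sigma^U)\ge\kappa$, such that every algorithm has, on some member,*
$$\mathbb E R(N)\ge2^{-20}H\min\Big\{N,\ \Big(\frac{(s-3)N}{\kappa}\Big)^{2/3}\Big\}.$$

Fix $s=4$, $H=2$ and $\kappa=1/64$. An algorithm satisfying (3) with $\delta=1/N$ would have expected regret $O(\sqrt{N\log N})$ on this family. Hence no algorithm satisfies (3).

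The family has a large action set. It does not exclude $\sqrt N$ bounds that, unlike (3), grow with $|\mathcal A|$ or polynomially with $d$.

## 4 PROPOSED METHOD

### 4.1 Rounded Lasso Value Iteration

We keep the regression (1), discard the DR step (2), and round the result. Given $n$ episodes and $\delta\in(0,1)$, set
$$L_n=\log\frac{14d^2Hn^2}{\delta},\qquad\lambda_n=12\sqrt{L_n/n}.$$
Start from $\hat w_{H+1}=0$ and write $\hat V_h=V_{\hat w_{h+1}}$. For $h=H,\dots,2$, choose
$$\tilde w_h\in\arg\min_w\ \frac1{nH}\sum_{t=1}^{nH}\big(\hat V_h(x_t')-\phi_t^\top w\big)^2+4\lambda_n\|w\|_1.\tag{4}$$
Obtain $\hat w_h$ by rounding each coordinate of $\tilde w_h$ toward zero to a multiple of $\lambda_n$.

The output is the deterministic policy $\hat\pi^{(n)}$ that is greedy for $Q_{\hat w_{h+1}}$ in period $h$. Computing it requires neither $s$ nor any eigenvalue.

### 4.2 Proposed Algorithms

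The estimator can be used on two schedules.

- **Greedy.** Play any deterministic policy in episode 1, and play $\hat\pi^{(n)}$ in episode $n+1$.
- **Explore then commit.** Play the uniform policy for $n_1$ episodes, and play $\hat\pi^{(n_1)}$ afterward.

## 5 REGRET ANALYSIS

### 5.1 Analysis for Tail Inequality

The regression (4) estimates $\bar w_h=\int\hat V_h\psi$, which satisfies $\phi^\top\bar w_h=P\hat V_h$. The first lemma converts estimation error into value error.

**Lemma 5.1 (Error propagation).** *Let $h\in[H]$, and suppose $\|\hat w_j-\bar w_j\|_1\le\varepsilon$ for $h<j\le H$. Then both $\|\hat V_h-V_h^\star\|_\infty$ and $\|\hat V_h-V_h^{\hat\pi^{(n)}}\|_\infty$ are at most $(H-h)\varepsilon$.*

Fix $\kappa\in(0,1]$, and put
$$k=17s/\kappa,\qquad\bar\Sigma_n=\frac1n\sum_{\tau=1}^n\Sigma(\pi_\tau).$$

**Theorem 5.2 (Tail inequality for the rounded Lasso).** *Let the episodes be collected by any algorithm. With probability at least $1-\delta$, for every $n$ such that $n\ge16Hk^3L_n$ and $\operatorname{re}(\bar\Sigma_n)\ge\kappa$,*
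$$\max_{2\le h\le H}\|\hat w_h-\bar w_h\|_1\le k\lambda_n=\frac{204\,s}{\kappa}\sqrt{\frac{L_n}{n}}.$$

The required sample size is of order $Hs^3\kappa^{-3}$ times one logarithm. KIZ require $H^2s^4\sigma_U^{-4}$ times seven logarithms.

For the next two lemmas, fix $n\ge16Hk^3L_n$ and write $L=L_n$, $\lambda=\lambda_n$. The Lasso is accurate when its noise term is small. For a target $f$, that term is the seminorm
$$\mathcal N(f)=\Big\|\frac1{nH}\sum_t\phi_t\big(f(x_t')-Pf(x_t,a_t)\big)\Big\|_\infty.$$
The difficulty is that the target $\hat V_h$ depends on the data. However, an accurate rounded estimate lies in the deterministic finite set
$$\mathcal W=\big\{w\in\lambda\mathbb Z^d:\ \|w_{I^c}\|_1\le k\lambda,\ \ \|w_I\|_\infty\le H/\sqrt\kappa+k\lambda\big\},$$
so a union bound suffices.

**Lemma 5.3 (Noise on the grid).** *With probability at least $1-2dHe^{-L}$, for all $w\in\mathcal W$ and $h\in[H]$,*
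$$\mathcal N(V_w-V_h^\star)\le\frac{\|V_w-V_h^\star\|_\infty}{2Hk}.$$

**Lemma 5.4 (Noise at the optimal values).** *With probability at least $1-(2d+1)He^{-L}$, we have $\mathcal N(V_h^\star)\le\lambda/2$ for all $h\in[H]$.*

Theorem 5.2 follows by backward induction. Accuracy at later periods gives $\hat w_{h+1}\in\mathcal W$ and $\|\hat V_h-V_h^\star\|_\infty\le Hk\lambda$. The two lemmas then give $\mathcal N(\hat V_h)\le\lambda$, which yields accuracy at period $h$. The details are in Appendix B.6.

### 5.2 Corrected Regret Bounds

**Theorem 5.5 (Regret of rounded Lasso value iteration).** *Let $k=17s/\kappa$ and $n_0=\lceil16Hk^3L_N\rceil$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\operatorname{re}(\Sigma(\pi))\ge\kappa$ for every deterministic policy $\pi$, the greedy schedule has*
$$R(N)\le48Hk\sqrt{NL_N}+Hn_0.$$

*(b) If $\operatorname{re}(\Sigma^U)\ge\kappa$, explore then commit with $n_1=n_0+\lfloor(kN)^{2/3}L_N^{1/3}\rfloor$ has*
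$$R(N)\le25H(kN)^{2/3}L_N^{1/3}+Hn_0.$$

Part (a) has the order claimed in (3), and its algorithm needs neither $s$ nor $\kappa$. Its hypothesis is considerably stronger than that of KIZ. Theorem 3.2 shows that some strengthening is necessary.

Part (b) keeps the hypothesis of KIZ and uses $s/\kappa$ only to set $n_1$. For large $N$ and $\kappa$ in the range of Theorem 3.2, it is optimal in $H$, $s$, $\kappa$ and $N$ up to constants and logarithms. The proof applies equally to any known exploratory policy, so it improves the leading factor $H^{4/3}$ of Hao et al. (2021) to $H$.

## A TECHNICAL LEMMAS

**Lemma A.1 (Martingale inequalities).** *Let $X_1,\dots,X_M$ be martingale differences, let $\mathbb E_t$ denote expectation given the past before $X_t$, and let $z>0$.*

*(i) If each $X_t$ lies, given the past, in an interval of length $2b$, then $|\frac1M\sum_tX_t|\le b\sqrt{2z/M}$ with probability at least $1-2e^{-z}$.*

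*(ii) If $\theta>0$ is fixed and $\theta|X_t|\le1$, then $\sum_tX_t\le\theta\sum_t\mathbb E_tX_t^2+z/\theta$ with probability at least $1-e^{-z}$.*

*Proof.* Part (i) is the Azuma–Hoeffding inequality. Part (ii) is a form of the inequality of Freedman (1975). Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\theta\sum X_t-\theta^2\sum\mathbb E_tX_t^2)$ is a supermartingale. Apply Markov's inequality. ∎

## B MISSING PROOFS

### B.1 Proof of Theorem 3.1

**The instance.** First let $d=2$. The states are $\mathsf o,\mathsf g,\mathsf b$, the actions are $1,2$, and every episode starts at $\mathsf o$.

| state, action | reward | feature | next state |
|---|---|---|---|
| $\mathsf o,\ 1$ | $1/2$ | $e_2$ | $\mathsf b$ |
| $\mathsf o,\ 2$ | $0$ | $e_1$ | $\mathsf g$ |
| $\mathsf g$, either | $1$ | $e_2$ | $\mathsf b$ |
| $\mathsf b$, either | $0$ | $e_2$ | $\mathsf b$ |

This is an SMDP with $\psi(\mathsf g)=e_1$, $\psi(\mathsf b)=e_2$ and $\psi(\mathsf o)=0$. For $H=2$ we have $\Sigma^U=\operatorname{diag}(1/4,3/4)$. An episode earns $1$ if it begins with action 2, and $1/2$ otherwise.

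For $d>2$, attach $d-2$ fresh uniform signs to the state at every step and append them to the feature vector. Pad $\psi$ with zeros and divide it by $2^{d-2}$. Then $\Sigma^U=\operatorname{diag}(1/4,3/4,1,\dots,1)$, and the argument below is unchanged.

**Exploration is rare.** In each trial, the event $\{\tilde a=a\}$ is independent of $a$. So the played action is non-greedy with conditional probability $\epsilon_n\le n^{-1/2}$.

Let $S_n$ count the episodes up to $n$ whose first action is non-greedy. It is a sum of independent Bernoulli variables with $\mathbb ES_n\le2\sqrt n$. Hence
$$\mathbb P(S_n>8\sqrt n)\le e^{-8\sqrt n}\,\mathbb Ee^{S_n}\le e^{(2(e-1)-8)\sqrt n}\le e^{-4\sqrt n}.$$
This event is empty for $n\le64$. Therefore $S_n\le8\sqrt n$ for all $n$, except with probability at most $\int_{64}^\infty e^{-4\sqrt t}\,dt<10^{-13}$. Assume from now on that this holds.

**The estimate stays at zero.** Consider any Lasso objective $\sum_i(y_i-z_i^\top w)^2+\Lambda\|w\|_1$ with $\|z_i\|_\infty\le1$. It exceeds its value at zero by at least $(\Lambda-2\sum_i|y_i|)\|w\|_1$. So zero is the unique minimizer whenever $2\sum_i|y_i|<\Lambda$.

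Suppose the first $n$ episodes were played with $\hat w_2=0$, as is true for $n=1$. The greedy action at $\mathsf o$ was then always 1, so $\mathsf g$ was visited exactly $S_n$ times. Since $\hat w_3=0$, the targets for $h=2$ are $y_t=\mathbb I(x_t'=\mathsf g)$.

In (1) we have $2\sum_t|y_t|\le16\sqrt n<16\sqrt{n\ell_n}$, so $w^{\rm Im}=0$. In (2) we then have
$$2\sum_{t,a}|\tilde y_t(a)|\le4S_n\le32\sqrt n<36\sqrt{n\ell_n}.$$
Thus $\hat w_2$ remains zero, whether or not it is updated.

By induction, $\hat w_2=0$ forever, and
$$R(N)=\sum_{n=1}^N\frac{1-\epsilon_n}2\ge\frac N2-\sqrt N.$$
The vector being estimated is $e_1$, so the $\ell_1$ estimation error is always 1. ∎

### B.2 Proof of Theorem 3.2

**The family.** Put
$$m=s-3,\qquad K=32mN,\qquad T=64\kappa H\in[1,H],$$
$$\eta=\min\Big\{1,\Big(\frac{m^2}{\kappa^2N}\Big)^{1/3}\Big\},\qquad\varepsilon=\frac{\eta}{4mH}.$$
Let $\mathcal Y$ be the set of $m\times K$ zero-one matrices with exactly one 1 in each row. Let $\mathcal Y_0$ be the set with at most one 1 in each row. The unknown parameter is $\Theta\in\mathcal Y_0$.

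The states are $\mathsf o,\mathsf g,\mathsf u,\mathsf b$. An action is a triple $(c,Y,Z)\in\{\mathsf g,\mathsf u\}\times\mathcal Y\times\{\pm1\}^{m\times K}$. Features lie in $\mathbb R^3\times\mathbb R^{m\times K}$.

| state | reward | feature | to $\mathsf g$ | to $\mathsf u$ | to $\mathsf b$ |
|---|---|---|---|---|---|
| $\mathsf g$ | $1$ | $(e_1,Y)$ | $1-\frac1{2H}+\varepsilon\langle Y,\Theta\rangle$ | $0$ | $\frac1{2H}-\varepsilon\langle Y,\Theta\rangle$ |
| $\mathsf u$ | $0$ | $(e_2,Z)$ | $\frac1{2T}+\varepsilon\langle Z,\Theta\rangle$ | $1-\frac1T$ | $\frac1{2T}-\varepsilon\langle Z,\Theta\rangle$ |
| $\mathsf b$ | $0$ | $(e_3,0)$ | $0$ | $0$ | $1$ |

Episodes start at $\mathsf o$, which uses the row of the chosen state $c$. We count that step as a visit to $c$.

Each perturbation has size at most $m\varepsilon\le\frac1{4H}$, so the probabilities are valid. They are linear in the features and involve only the first three coordinates and the support of $\Theta$. Thus every member is $s$-sparse.

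From $\mathsf g$, under any policy, the process stays at $\mathsf g$ for the rest of the episode with probability at least $(1-\frac1{2H})^H\ge\frac12$. In particular, $V_h^\star(\mathsf g)\ge(H-h+1)/2$.

**The eigenvalue.** Under the uniform policy, the expected fractions of time spent at $\mathsf g$, $\mathsf u$ and $\mathsf b$ are respectively at least
$$\frac14,\qquad\frac T{2H}\Big(1-\big(1-\tfrac1T\big)^H\Big)\ge\frac T{4H},\qquad\frac1H\sum_{h=1}^H\frac{h-1}{8H}\ge\frac1{32}.$$
The last bound holds because every step leads to $\mathsf b$ with probability at least $\frac1{4H}$. All three fractions are at least $2\kappa$. So for $\beta=(\beta_1,\beta_2,\beta_3,B)$,
$$\beta^\top\Sigma^U\beta\ge2\kappa\big[(\beta_1+\langle\mathbb EY,B\rangle)^2+\beta_2^2+\|B\|_F^2+\beta_3^2\big]\ge\kappa\|\beta\|_2^2.$$
The second inequality uses $(x+y)^2\ge x^2/2-y^2$ and $\|\mathbb EY\|_F^2=m/K\le1/2$.

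**The cost of each action.** By telescoping the Bellman equation, expected regret is the expected sum of the nonnegative gaps $V_h^\star-r-PV_{h+1}^\star$ along the trajectory. Suppose, for a contradiction, that $\mathbb E_\Theta R(N)\le2^{-20}\eta HN$ for all $\Theta\in\mathcal Y_0$.

An episode with $c=\mathsf u$ makes at most $T$ visits to $\mathsf u$ in expectation. Each leads to $\mathsf g$ with probability at most $\frac3{4T}$. This choice therefore has value at most $\frac34V_1^\star(\mathsf g)$, and gap at least $H/8$. The number $N_{\mathsf u}$ of such episodes satisfies
$$\mathbb E_\Theta N_{\mathsf u}\le2^{-17}\eta N\qquad(\Theta\in\mathcal Y_0).\tag{5}$$

Let $H'=\lfloor H/2\rfloor\ge H/3$. Let $G$ count the visits to $\mathsf g$ in periods $h\le H'$, over all episodes, and let $G_{ij}$ count those with $Y_{ij}=1$. By (5),
$$\mathbb E_\Theta G\ge\tfrac12H'(N-\mathbb E_\Theta N_{\mathsf u})\ge\tfrac{13}{32}NH'.$$
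For $\Theta\in\mathcal Y$, each such visit has gap $\varepsilon(m-\langle Y,\Theta\rangle)V_{h+1}^\star(\mathsf g)$, and $V_{h+1}^\star(\mathsf g)\ge H/4$. If row $i$ of $\Theta$ has its 1 in column $j_i$, then
$$\mathbb E_\Theta R(N)\ge\frac{\varepsilon H}4\sum_{i=1}^m\mathbb E_\Theta[G-G_{ij_i}].\tag{6}$$

**The information about one row.** Fix $i$ and all other rows of $\Theta$. Let $\mathbb P_j$ be the law of the history when row $i$ has its 1 in column $j$, and $\mathbb P_0$ the law when row $i$ is zero.

The two kernels differ only at $\mathsf u$, and at $\mathsf g$ when $Y_{ij}=1$. In both cases, mass $\varepsilon$ moves between the outcomes $\mathsf g$ and $\mathsf b$. Each of these outcomes has probability at least $\frac1{4T}$ from $\mathsf u$, and at least $\frac1{4H}$ from $\mathsf g$. Since $\mathrm{KL}\le\chi^2$, the one-step divergences are at most $8T\varepsilon^2$ and $8H\varepsilon^2$ respectively.

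There are at most $NH$ visits to $\mathsf g$, and each has $Y_{ij}=1$ for exactly one $j$. The chain rule and (5) give
$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{8H^2\varepsilon^2N}K+8T^2\varepsilon^2\,\mathbb E_0N_{\mathsf u}\le\frac N{2K}+\frac{\kappa^2\eta^3N}{64m^2}\le\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Since $\sum_jG_{ij}\le NH'$,
$$\frac1K\sum_j\mathbb E_jG_{ij}\le NH'\Big(\frac1K+\frac18\Big)\le\frac5{32}NH'.$$

Averaging (6) over $\Theta\in\mathcal Y$ now gives expected regret at least
$$\frac{\varepsilon H}4\cdot m\cdot\frac{NH'}4\ge\frac{\eta HN}{192},$$
a contradiction. Finally, $\eta N=\min\{N,(mN/\kappa)^{2/3}\}$. ∎

### B.3 Proof of Lemma 5.1

Write $\hat\pi=\hat\pi^{(n)}$. At period $H$, all three value functions equal $\max_ar$. For $h\le j<H$ and any bounded $f$,
$$\|Q_{\hat w_{j+1}}-(r+Pf)\|_\infty\le\|\hat w_{j+1}-\bar w_{j+1}\|_1+\|P\hat V_{j+1}-Pf\|_\infty\le\varepsilon+\|\hat V_{j+1}-f\|_\infty.$$
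For $f=V_{j+1}^\star$, maximize over actions. For $f=V_{j+1}^{\hat\pi}$, evaluate at the greedy action. The projection $\Pi$ cannot increase either error, because the true values lie in $[0,H]$. Both errors therefore grow by at most $\varepsilon$ per backward step. ∎

### B.4 Proof of Lemma 5.3

For $w\in\mathcal W$, the vector $w_{I^c}/\lambda$ is a sum of $\lfloor k\rfloor$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$. It has at most $(2d+1)^k\le e^{kL}$ possible values.

Since $1/\kappa\le k\le n$ and $1/\lambda\le\sqrt n/12$, the number of possible values of each coordinate in $I$ is at most
$$2H/(\lambda\sqrt\kappa)+2k+1\le4Hn\le e^L.$$
Hence $|\mathcal W|\le e^{(k+s)L}\le e^{(2k-1)L}$.

Fix $w$ and $h$, and let $f=V_w-V_h^\star$. Apply Lemma A.1(i) to each coordinate with $z=2kL$. Except with probability $2de^{-2kL}$,
$$\mathcal N(f)\le\|f\|_\infty\sqrt{\frac{4kL}{nH}}\le\frac{\|f\|_\infty}{2Hk}.$$
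A union bound over $w$ and $h$ finishes the proof. ∎

### B.5 Proof of Lemma 5.4

The Bellman operator is monotone, commutes with adding constants, and is the same in every period. So $V_H^\star\le V_{H+1}^\star+1$ implies $V_h^\star\le V_{h+1}^\star+1$ for all $h$. Consequently
$$PV_h^\star(x,a)\le1+PV_{h+1}^\star(x,a)\le1+V_h^\star(x).$$

Fix $h$ and put $U=H-V_h^\star\in[0,H]$. Then $U(x)-PU(x,a)\le1$, and hence $U(x)^2-PU(x,a)^2\le2H$.

Let $v_t$ be the conditional variance of $U(x_t')$ given the history through $(x_t,a_t)$. Let $\zeta_t=P(U^2)(x_t,a_t)-U(x_t')^2$. Then
$$v_t=P(U^2)(x_t,a_t)-PU(x_t,a_t)^2\le\zeta_t+U(x_t')^2-U(x_t)^2+2H.$$
The squares telescope within each episode, so
$$\sum_tv_t\le\sum_t\zeta_t+3nH^2.$$

The $\zeta_t$ are martingale differences with $|\zeta_t|\le H^2$. Since squaring is $2H$-Lipschitz on $[0,H]$, we have $\mathbb E_t\zeta_t^2\le4H^2v_t$. Lemma A.1(ii) with $\theta=1/(8H^2)$ gives $\sum_t\zeta_t\le\frac12\sum_tv_t+8H^2L$, except with probability $e^{-L}$. As $n\ge6L$,
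$$\sum_tv_t\le6nH^2+16H^2L\le9nH^2.$$

Each coordinate of $\pm\phi_t\big(V_h^\star(x_t')-PV_h^\star(x_t,a_t)\big)$ is a martingale difference, bounded by $H$, with conditional variance at most $v_t$. Apply Lemma A.1(ii) to these $2d$ sequences with $\theta=\sqrt{L/n}/(3H)$. Except with further probability $2de^{-L}$,
$$nH\,\mathcal N(V_h^\star)\le9nH^2\theta+L/\theta=6H\sqrt{nL}=nH\lambda/2.$$
Take a union bound over $h$. ∎

### B.6 Proof of Theorem 5.2

**The good event.** Fix $n\ge16Hk^3L_n$ and let $\hat\Sigma=\frac1{nH}\sum_t\phi_t\phi_t^\top$. The average Gram matrix of episode $\tau$ has entries in $[-1,1]$ and conditional mean $\Sigma(\pi_\tau)$. By Lemma A.1(i), except with probability $2d^2e^{-L}$,
$$\max_{i,j}\big|(\hat\Sigma-\bar\Sigma_n)_{ij}\big|\le\sqrt{2L/n}\le\frac{\kappa}{32s}.\tag{7}$$
Together, (7) and Lemmas 5.3 and 5.4 fail with probability at most $7d^2He^{-L}=\delta/(2n^2)$. These probabilities sum over $n$ to less than $\delta$. Assume that all three hold and that $\operatorname{re}(\bar\Sigma_n)\ge\kappa$.

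We show, for $h=H,\dots,2$, that $\|\hat w_h-\bar w_h\|_1\le k\lambda$ and $\hat w_h\in\mathcal W$. Suppose this holds at all later periods, and note that $\hat w_{H+1}=0\in\mathcal W$.

**Noise.** Lemma 5.1 gives $\|\hat V_h-V_h^\star\|_\infty\le Hk\lambda$. Since $\hat w_{h+1}\in\mathcal W$, Lemmas 5.3 and 5.4 give
$$\mathcal N(\hat V_h)\le\mathcal N(\hat V_h-V_h^\star)+\mathcal N(V_h^\star)\le\lambda.$$

**Lasso.** Put $\Delta=\tilde w_h-\bar w_h$ and $D=\|\Delta_I\|_1$. Compare the objective (4) at $\tilde w_h$ and at $\bar w_h$, which is supported on $I$:
$$0\le\Delta^\top\hat\Sigma\Delta\le2\lambda\|\Delta\|_1+4\lambda\big(D-\|\Delta_{I^c}\|_1\big)=8\lambda D-2\lambda\|\Delta\|_1.$$
Thus $\|\Delta\|_1\le4D$, so $\Delta$ lies in the cone of Definition 3.2. By Cauchy–Schwarz and (7),
$$\Delta^\top\hat\Sigma\Delta\ge\frac{\kappa D^2}s-\frac{\kappa}{32s}(4D)^2=\frac{\kappa D^2}{2s}.$$
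Combining the two displays,
$$2\lambda\|\Delta\|_1\le8\lambda D-\frac{\kappa D^2}{2s}\le\frac{32s\lambda^2}\kappa.$$

**Rounding.** Rounding toward zero cannot increase the error outside $I$, and it adds at most $s\lambda$ on $I$. Therefore
$$\|\hat w_h-\bar w_h\|_1\le16s\lambda/\kappa+s\lambda\le k\lambda.$$
Finally, $\phi^\top\bar w_h=P\hat V_h\in[0,H]$ gives $\kappa\|\bar w_h\|_2^2\le\bar w_h^\top\bar\Sigma_n\bar w_h\le H^2$. Hence $\hat w_h\in\mathcal W$, which completes the induction. ∎

### B.7 Proof of Theorem 5.5

Work on the event of Theorem 5.2. If $n_0\le n\le N$ and $\operatorname{re}(\bar\Sigma_n)\ge\kappa$, Lemma 5.1 gives
$$\|V_1^\star-V_1^{\hat\pi^{(n)}}\|_\infty\le2Hk\lambda_n\le24Hk\sqrt{L_N/n}.\tag{8}$$

(a) By concavity, $\operatorname{re}(\bar\Sigma_n)\ge\kappa$ for every $n$. The first $n_0$ episodes cost at most $Hn_0$. For the rest, sum (8) using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$.

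(b) Put $q=(kN)^{2/3}L_N^{1/3}$, so that $q\le n_1\le n_0+q$. Exploration costs at most $H(n_0+q)$. If any episodes remain, then $\bar\Sigma_{n_1}=\Sigma^U$. By (8), they cost at most $24HkN\sqrt{L_N/q}=24Hq$ in total. ∎
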